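\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\atlr}{RB$\pm$ATL\xspace}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\coal}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\AO}[2]{\coal{#1}{\bigcirc} #2}
\newcommand{\AG}[2]{\coal{#1}\Box #2}
\newcommand{\AU}[3]{\coal{#1} #2 \,\mathcal{U}\, #3}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\out}{\mathit{out}}
\newcommand{\Agt}{\mathit{Agt}}

\begin{document}

\title{Technical Report:\\
A Short Proof that Model-Checking is Decidable for Resource-Bounded ATL with Production and Consumption of Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
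\maketitle

\begin{abstract}
The logic \atlr describes what coalitions can achieve when actions both consume and produce resources, and every agent may always idle at no cost. Alechina, Logan, Nguyen and Raimondi proved that its model-checking problem over finite structures is decidable. Their proof, and the later ones known to us, treat the `until' and `always' modalities by different arguments. In this paper, we give one short, self-contained argument for both. It adds a stopping test to the usual fixed-point iteration for ATL: cap the resources in the current approximation, and check whether the result is a fixed point. The proof covers the whole logic, with any number of agents and resources and with finite or infinite bounds. It gives no upper bound on complexity. We also recall how EXPSPACE-hardness follows from Lipton's theorem.
\end{abstract}

\tableofcontents

\section{Introduction}
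\label{sec:intro}

Alternating-Time Temporal Logic (ATL) \cite{AHK} expresses that a coalition of agents can enforce a temporal property against all the other agents. Resource logics ask whether the coalition can do so within a budget. When actions may produce resources as well as consume them, the amounts held by the coalition range over an infinite set, and model-checking is undecidable for many such logics \cite{BF}. Alechina, Logan, Nguyen and Raimondi \cite{ALNR} showed that it is decidable for their logic \atlr. In this paper, we give a simpler proof of that theorem.

The difficulty lies in the modalities `until' and `always'. In \cite{ALNR}, each has its own and-or search. The search for `until' replaces a resource by $\infty$ after a productive loop, in the manner of Karp and Miller \cite{KM}, and a real strategy must then be rebuilt by repeating parts of the search tree. Alechina, Bulling, Demri and Logan \cite{ABDL} later proved that the problem is 2EXPTIME-complete. They reduce the two modalities to two problems about alternating vector addition systems, whose complexity was settled in \cite{CS,JLS}. For decidability alone, the shortest route we can assemble from the literature again has two parts: backward saturation of upward-closed sets for `until' \cite{RSV,LB}, and self-covering strategy trees for `always' \cite{BJK,ALNR}.

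We use one algorithm, with one termination argument. As in ATL, the winning set is the least or the greatest fixed point of a one-step operator. In either case it lies \emph{between} any stage of the usual iteration and any fixed point of that operator. So if a stage and a fixed point give the same answer to our query, the answer is correct. We obtain candidate fixed points from the stages themselves, by ignoring resources above a cap. Dickson's lemma shows that one of these candidates is indeed a fixed point. No loops are analysed, and the iteration does not have to stabilise.

The ingredients are classical. In particular, pairing a bounded search with a search for a finitely described invariant is familiar from coverability algorithms \cite{GRV,BFM}. Our contribution is a stopping test of this kind that settles both modalities at once.

Section~\ref{sec:syntax} recalls the logic, and Section~\ref{sec:mc} contains the whole decidability proof. Section~\ref{sec:lower} recalls the lower bound of \cite{ALNR}, and Section~\ref{sec:comparison} compares our proof with earlier ones. We do not revisit the results of \cite{ALNR} on special cases or on other resource logics.

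\section{Syntax and Semantics of \atlr}
\label{sec:syntax}

The definitions in this section are those of \cite{ALNR}. Fix finite sets $\Agt$ of agents and $\Pi$ of propositions, and a number $r$ of resources. Formulas are given by
\[
\phi,\psi ::= p \mid \neg\phi \mid \phi\lor\psi \mid \AO{A^b}{\phi} \mid \AG{A^b}{\phi} \mid \AU{A^b}{\phi}{\psi},
\]
with $p\in\Pi$, $A\subseteq\Agt$ and $b\in(\nat\cup\{\infty\})^r$. Vectors are added and compared componentwise.

\begin{definition}
A resource-bounded concurrent game structure (RB-CGS) $M$ consists of:
\begin{itemize}
\item a non-empty set $S$ of states and a valuation $\pi:\Pi\to\wp(S)$;
\item for each state $s$ and agent $a$, a set $d(s,a)$ of actions containing $\idle$;
\item a cost $c(s,a,\alpha)\in\integer^r$ for each $\alpha\in d(s,a)$, with $c(s,a,\idle)=\bar 0$ (positive entries are consumed and negative entries are produced);
\item a next state $\delta(s,\sigma)$ for each state $s$ and each $\sigma\in\prod_{a\in\Agt}d(s,a)$.
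\end{itemize}
It is finite if it has finitely many states and actions.
\end{definition}

The joint actions of a coalition $A$ at $s$ form the set $D_A(s)=\prod_{a\in A}d(s,a)$. For $\sigma\in D_A(s)$, let $\cost(s,\sigma)=\sum_{a\in A}c(s,a,\sigma_a)$ and
\[
\out(s,\sigma)=\{\delta(s,\sigma')\mid \sigma'\in D_{\Agt}(s)\text{ extends }\sigma\}.
\]
This set is never empty.

A \emph{strategy} $F_A$ maps each finite sequence of states $s_0\ldots s_i$ to an element of $D_A(s_i)$. A finite or infinite sequence $s_0s_1\ldots$ is \emph{consistent} with $F_A$ if $s_{i+1}\in\out(s_i,F_A(s_0\ldots s_i))$ at every step. We write $\out(s,F_A)$ for the set of infinite consistent sequences (computations) starting at $s$. We call $F_A$ a \emph{$b$-strategy} if each of its computations, from any starting state, satisfies
\[
\sum_{j=0}^{i}\cost(s_j,F_A(s_0\ldots s_j))\le b\qquad\text{for all } i\ge 0.
\]

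Propositions and Boolean connectives have their usual meaning. A coalition formula with coalition $A$ and bound $b$ holds at $s$ iff there is a $b$-strategy $F_A$ such that every $s_0s_1\ldots\in\out(s,F_A)$ satisfies the following:
\begin{itemize}
\item for $\AO{A^b}{\phi}$: $M,s_1\models\phi$;
\item for $\AG{A^b}{\phi}$: $M,s_i\models\phi$ for all $i\geq 0$;
\item for $\AU{A^b}{\phi}{\psi}$: for some $i\geq 0$, $M,s_i\models\psi$ and $M,s_j\models\phi$ for all $j<i$.
\end{itemize}
We write $[\phi]_M$ for the set of states where $\phi$ holds.

\section{Model Checking \atlr}
\label{sec:mc}

An instance of the model-checking problem consists of a finite RB-CGS $M$, a state $s$ and a formula $\phi_0$. It asks whether $M,s\models\phi_0$.

\begin{theorem}
\label{thm:main}
Model-checking \atlr is decidable.
\end{theorem}

We compute $[\chi]_M$ for the subformulas $\chi$ of $\phi_0$, smallest first. Propositions and Boolean connectives are immediate. The formula $\AO{A^b}{\phi}$ holds at $s$ iff some $\sigma\in D_A(s)$ has $\cost(s,\sigma)\le b$ and $\out(s,\sigma)\subseteq[\phi]_M$, since $A$ can idle on every other history.

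It remains to decide whether $M,s_0\models\chi$, where $\chi$ is $\AU{A^b}{\phi}{\psi}$ or $\AG{A^b}{\phi}$ and its proper subformulas have been evaluated. A resource with $b_i=\infty$ imposes no constraint, so while evaluating $\chi$ we delete that component from $b$ and from all costs. Thus we may assume $b\in\nat^r$, possibly with $r=0$.

\paragraph{The iteration.}
Let $C=S\times\nat^r$ be the set of \emph{configurations}, and let $x_0=(s_0,b)$. A \emph{move} at $(s,v)$ is a joint action $\sigma\in D_A(s)$ with $\cost(s,\sigma)\le v$. Its \emph{successors} are the configurations $(t,v-\cost(s,\sigma))$ with $t\in\out(s,\sigma)$. Idling is always a move. Put
\[
G=[\psi]_M,\ X_0=\emptyset\quad\text{for }\mathcal U,
\qquad\qquad
G=\emptyset,\ X_0=C\quad\text{for }\Box .
\]
For $X\subseteq C$, let $T(X)$ be the set of all $(s,v)$ such that
\begin{center}
$s\in G$,\quad or\quad $s\in[\phi]_M$ and some move at $(s,v)$ has all its successors in $X$.
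\end{center}
Let $X_{n+1}=T(X_n)$. A configuration has finitely many moves and successors, so membership in $X_n$ is decidable by recursion on $n$.

Since $T$ preserves inclusion, the sets $X_n$ increase for $\mathcal U$ and decrease for $\Box$. Let $W$ be their union or their intersection, respectively. In both cases,
\begin{equation}
\label{eq:limit}
\text{on each finite subset of $C$, $X_n$ agrees with $W$ for all large $n$.}
\end{equation}
Apply this to a configuration $x$ together with the successors of all its moves. For large $n$ we get $x\in T(W)$ iff $x\in T(X_n)=X_{n+1}$ iff $x\in W$. Hence $T(W)=W$.

\paragraph{The stopping test.}
For $m\in\nat$, let $C_m=S\times\{0,\ldots,m\}^r$. Let $x\sqcap m\in C_m$ be the configuration obtained from $x$ by lowering every entry above $m$ to $m$, and put
\[
Y_{n,m}=\{x\in C\mid x\sqcap m\in X_n\}.
\]
Fix $k\in\nat$ such that no entry of the cost of any joint action of $A$ exceeds $k$. Algorithm~\ref{alg:label} handles both modalities. Its test is effective, because $C_{m+k}$ is finite and membership in $Y_{n,m}$ and in $T(Y_{n,m})$ is decidable.

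\begin{algorithm}[h]
\caption{Deciding $\AU{A^b}{\phi}{\psi}$ or $\AG{A^b}{\phi}$ at $s_0$}
\label{alg:label}
\begin{algorithmic}
\For{$n=0,1,2,\ldots$}
  \For{each $m\le n$ with $x_0\in C_m$}
    \If{$T(Y_{n,m})$ and $Y_{n,m}$ agree on $C_{m+k}$}
      \State \textbf{return} the truth value of $x_0\in X_n$
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:termination}
Algorithm~\ref{alg:label} halts on every input.
\end{lemma}

\begin{proof}
Write $(s,v)\le(t,w)$ if $s=t$ and $v\le w$. A move remains available when resources are added, and its successors only become larger. So $T$ preserves upward-closed sets. Hence every $X_n$ is upward closed, and so is $W$.

The set $W$ has finitely many minimal elements (Dickson's lemma \cite{Dickson}). Indeed, an infinite sequence of distinct minimal elements would have an infinite subsequence with constant state. Thinning it once for each resource would make every component non-decreasing, contradicting minimality.

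Choose $m$ such that $C_m$ contains $x_0$ and all these minimal elements. A configuration is in $W$ iff it lies above one of them. For $y\in C_m$ we have $y\le x$ iff $y\le x\sqcap m$, and so $x\in W$ iff $x\sqcap m\in W$. By~\eqref{eq:limit}, some $X_n$ with $n\ge m$ agrees with $W$ on $C_m$. Then $Y_{n,m}=W$, which passes the test because $T(W)=W$.
\end{proof}

\begin{lemma}
\label{lem:correct}
Algorithm~\ref{alg:label} returns true iff $x_0\in W$.
\end{lemma}

\begin{proof}
Suppose that it stops at $n,m$, and let $Y=Y_{n,m}$. We first show that $T(Y)=Y$. Take any $x\in C$ and let $x'=x\sqcap(m+k)$. In each component where $x$ and $x'$ differ, both are at least $m+k$, and so both are at least $m$ after paying for any joint action. Thus $x$ and $x'$ have the same moves, and corresponding successors become equal when capped at $m$. Also $x\sqcap m=x'\sqcap m$. Using the test for the middle step, we obtain
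\[
x\in T(Y)\iff x'\in T(Y)\iff x'\in Y\iff x\in Y .
\]
Now apply $T$ repeatedly to $\emptyset\subseteq Y$ or to $C\supseteq Y$. This gives
\[
X_n\subseteq W\subseteq Y\quad\text{for }\mathcal U,
\qquad\qquad
X_n\supseteq W\supseteq Y\quad\text{for }\Box .
\]
Since $x_0\sqcap m=x_0$, the sets $X_n$ and $Y$ agree on $x_0$. Hence $W$ agrees with them on $x_0$.
\end{proof}

The last lemma is the usual fixed-point characterisation of the ATL modalities \cite{AHK}, read on configurations. We check it against the definitions of Section~\ref{sec:syntax}.

\begin{lemma}
\label{lem:semantics}
$x_0\in W$ iff $M,s_0\models\chi$.
\end{lemma}

\begin{proof}
$(\Rightarrow)$: Any choice of one move at each configuration defines a $b$-strategy. On histories that start at $s_0$ and follow the chosen moves, it tracks the configuration from $x_0$ and plays the move chosen there. On all other histories it idles. We choose moves as follows, idling wherever nothing is specified.
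\begin{description}
\item[Case $\Box$:] At $x\in W=T(W)$, the state satisfies $\phi$, and we choose a move with all successors in $W$. Every play from $x_0$ stays in $W$, so $\phi$ always holds.
\item[Case $\mathcal U$:] At $x\in W$ whose state does not satisfy $\psi$, take the least $n$ with $x\in X_{n+1}$. The state satisfies $\phi$, and we choose a move with all successors in $X_n$. The index cannot decrease forever, so every play from $x_0$ reaches $\psi$, with $\phi$ true until then.
\end{description}

$(\Leftarrow)$: Let $x_0\notin W$, and let $F_A$ be any $b$-strategy. A consistent history from $s_0$ determines a configuration, namely its last state together with $b$ minus the cost so far. The action prescribed by $F_A$ is a move there. We may extend the history to any successor of that move, and every consistent history extends to a computation.
\begin{description}
\item[Case $\Box$:] We have $x_0\notin X_n$ for some $n$. At a configuration outside $X_{j+1}$ whose state satisfies $\phi$, the prescribed move has a successor outside $X_j$. As $X_0=C$, following such successors must lead to a state where $\phi$ fails.
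\item[Case $\mathcal U$:] At a configuration outside $W=T(W)$, $\psi$ fails, and either $\phi$ fails too or the prescribed move has a successor outside $W$. Following such successors avoids $\psi$ forever, or up to and including a state where $\phi$ fails.
\end{description}
In neither case does $F_A$ witness $\chi$ at $s_0$.
\end{proof}

Lemmas~\ref{lem:termination}--\ref{lem:semantics} show that Algorithm~\ref{alg:label} decides $M,s_0\models\chi$. Running it for each $s_0\in S$ computes $[\chi]_M$. This completes the proof of Theorem~\ref{thm:main}.

\section{Lower Bound}
\label{sec:lower}

For completeness, we recall the hardness result of \cite{ALNR}. The reduction is theirs, stated for vector addition systems in place of Petri nets.

The \emph{coverability problem} takes a finite set $V\subseteq\integer^r$ and vectors $b,g\in\nat^r$, with $r$ part of the input. It asks whether there are $v_0,\ldots,v_\ell\in\nat^r$ with $v_0=b$, $v_{i+1}-v_i\in V$ for all $i<\ell$, and $v_\ell\ge g$. By Lipton's theorem \cite{Lipton}, this problem is EXPSPACE-hard.

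Given an instance, let $M$ have one agent $a$ and two states $s,t$, with $p$ true only at $t$. At $s$ there is an action of cost $-u$ leading back to $s$ for each $u\in V$, and an action of cost $g$ leading to $t$. Idling leaves the state unchanged, and is the only action at $t$.

\begin{lemma}
The instance $(V,b,g)$ is positive iff $M,s\models\AU{\{a\}^b}{\top}{p}$.
\end{lemma}

\begin{proof}
Apart from idle steps, the sequences of vectors that $a$ can hold while staying at $s$ are exactly the sequences in $\nat^r$ that start at $b$ and have differences in $V$. The agent can pass to $t$ exactly when its vector is at least $g$, and can then idle forever.
\end{proof}

\begin{corollary}
Model-checking \atlr is EXPSPACE-hard when the number of resources is part of the input.
\end{corollary}

\section{Comparison with Earlier Proofs}
\label{sec:comparison}

There is a reason why the two modalities have been treated separately. An increasing chain of upward-closed subsets of $C$ stabilises, so for $\mathcal U$ one can wait until $X_{n+1}=X_n$. This is the backward method \cite{RSV,BBS,LB}. For $\Box$ the chain decreases, and it may do so forever.

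As an example, take one agent $a$, two resources, and states $s,u,t$, with $p$ true at $s$ and $u$. Idling always leads to $t$, where no other action is available. At $s$ there is a loop of cost $(1,0)$ and an action of cost $(0,1)$ leading to $u$. At $u$ there is an action of cost $(0,-1)$ leading to $s$. For the formula $\AG{\{a\}^{(0,1)}}{p}$, induction gives
\[
X_{n+1}=(\{u\}\times\nat^2)\cup\{(s,v)\mid v_1\ge n\text{ or }v_2\ge1\}.
\]
No two of these sets are equal. However, capping at $m=1$ removes the alternative $v_1\ge n$ as soon as $n\ge2$. So $Y_{3,1}=W$, and Algorithm~\ref{alg:label} reports that the formula holds at $s$.

The earlier elementary treatments of $\Box$ search instead for a finite tree in which each leaf dominates an ancestor \cite{BJK,ALNR}. Combining this with the backward method proves Theorem~\ref{thm:main}, but it takes two algorithms, each with its own termination and correctness argument. One of them computes the minimal elements of predecessor sets. The other needs the tree to be finite and to unfold into an infinite strategy. In our proof, Lemmas~\ref{lem:termination} and~\ref{lem:correct} serve both modalities, and the only difference between the two is the direction of the inclusions. Dickson's lemma is applied once, to the set $W$, whose minimal elements are never computed.

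Compared with \cite{ALNR}, the proof also dispenses with acceleration to $\infty$, the repetition of subtrees that justifies it, and economical strategies. Compared with \cite{ABDL}, it needs no translation to another model and no theorem about counter games, though it does not recover the complexity bound obtained there.

Two ideas in the proof have close precedents. Expand, Enlarge and Check \cite{GRV} decides coverability by refining approximations from both sides, and \cite{BFM} runs a reachability search alongside an enumeration of inductive invariants. Lemma~\ref{lem:correct} applies this principle to a least and a greatest fixed point alike, with the invariant read off the iteration. Capping counters is also standard in energy games \cite{CRR,JLS}, where a substantial part of the work is to calculate a sufficient cap. Here it is enough that a suitable cap exists, since any cap that passes the test gives the right answer.

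\section{Conclusion}
\label{sec:conclusion}

We have shown that the fixed-point iteration for ATL, run on states paired with resource vectors and equipped with one finite stopping test, decides the model-checking problem for \atlr. The proof rests on three facts: branching is finite, a step consumes a bounded amount, and extra resources do no harm. Because the cap comes from Dickson's lemma, the argument gives no bound on the running time. For the optimal 2EXPTIME bound we refer to \cite{ABDL}.

\end{document}
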